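\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\date{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Unimodality of stable tuning curves in the Ring Model: criteria on the connectivity, and a counterexample}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The Ring Model represents an orientation by a single peak of activity. We ask which connectivities guarantee that, at zero contrast, it has no stable state with several peaks. We prove that every stable nonconstant state is a single symmetric bump if the connectivity is analytic, decreases with angular distance and has a log-concave slope, or if it is a strictly convex decreasing function of that distance. This holds for every rate function with a continuous positive derivative, every threshold and every amount of uniform inhibition. For the logistic sigmoid we obtain two exact criteria, uniform in the threshold and the inhibition. At high effective gain, an analytic connectivity with an excitatory mode has only single bumps as stable states if and only if it decreases with distance. With two Fourier modes and $J_1>0$, the stable tuning curves are single bumps at all gains if and only if $|J_2|\le J_1/4$. For general rate functions, decrease with distance is not enough: we construct a decreasing connectivity and an analytic rate function that have a stable state with at least two peaks. The main tool is a continuation argument that removes pieces of a stable profile while keeping it stable.

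\section*{Author Summary}

A cortical hypercolumn is thought to sharpen its weakly tuned input by amplifying a pattern stored in its own connections. If one of the stored patterns has two peaks, the hypercolumn can signal an orientation that is absent from the image. Bifurcation analysis describes the patterns that appear first, and energy arguments describe the pattern of least energy. Neither rules out other stable patterns. We give conditions on the connections that do rule them out, for any smooth and strictly increasing response of the individual neurons. Cosine, Gaussian and exponential connection profiles all qualify. For steep sigmoidal responses, it is enough that connections weaken as preferred orientations move apart. We also show that this natural rule can fail when the neuronal response has several steps.

\section*{Introduction}

The Ring Model \cite{benyishai} explains orientation selectivity by recurrent interactions inside a hypercolumn. Let $x\in\T=\R/2\pi\mathbb Z$ be twice the preferred orientation, so that orthogonal orientations are antipodal. In voltage form the model reads
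\begin{equation}\label{eq:ring}
\dot V=-V+J*S(V)+\varepsilon I-\theta,\qquad I(x)=1-\beta+\beta\cos x,
\end{equation}
where $J*A(x)=\int_\T J(x-y)A(y)\,dy$. The stimulus is at $x=0$, with contrast $\varepsilon\ge0$ and anisotropy $\beta>0$, and $\theta$ is a threshold. Throughout, the connectivity $J$ is even and absolutely continuous, and a \emph{rate function} is any $S\in C^1(\R)$ with $S'>0$. The usual choice is the logistic sigmoid of gain $\lambda$,
\[
S_\lambda(v)=1/(1+e^{-\lambda v}).
\]
We call $J$ \emph{monotone} if it is strictly decreasing on $[0,\pi]$. This allows excitation at short distances and inhibition at long ones.

A \emph{tuning curve} is a nonconstant stationary state. It is a \emph{single bump} if it is symmetric about a point and strictly decreasing from that point to the antipode. A stationary state is \emph{stable} if the linearized equation has no positive eigenvalue. Neutral directions are allowed, so a state that is not stable has an exponentially growing mode.

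Because the thalamic input is weak, the responses of the network are governed by its stable states at $\varepsilon=0$. Veltz and Faugeras \cite{vf} computed these states for $J=\sum_k J_k\cos kx$ with one and two modes. They asked that the first mode bifurcate first, which means $J_1>J_k$ for $k\ge2$, and concluded that the remaining details of $J$ are of little consequence. They also noted that secondary bifurcations might stabilize multimodal curves. This raises the question that we study: \emph{for which connectivities is every stable tuning curve a single bump?}

Several partial answers are known for related equations. For a local second order energy with a mass constraint, Carr, Gurtin and Slemrod \cite{cgs} showed that nonmonotone states on an interval are unstable. For nonlocal energies, the rearrangement inequality on the circle \cite{bt} shows that \emph{global} minimizers are single bumps \cite{ccm,haskovec}; it gives no information on other stable states. Arguments based on the Morse index use either convexity of the nonlinearity or of its derivative \cite{pw}, which a sigmoid does not have, or an oscillation theorem. Such theorems usually come from total positivity \cite{msw} or from an extension to a local problem \cite{fl}, and they can fail for nonlocal operators \cite{ac}. In neural fields, multiple bumps have been studied for step nonlinearities and for particular kernels \cite{amari,laing}.

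We prove the following.
\begin{itemize}
\item If a monotone $J$ is analytic with log-concave slope, or is strictly convex, then at $\varepsilon=0$ every stable tuning curve is a single bump, for every rate function (Theorem~\ref{th:main}).
\item For the logistic sigmoid at high effective gain, and analytic $J$ with an excitatory mode, monotonicity is necessary and sufficient (Theorem~\ref{th:gain}). For the two-mode model of \cite{vf}, the exact condition over all gains is $|J_2|\le J_1/4$ (Corollary~\ref{cor:two}).
\item Monotonicity does not suffice for all rate functions (Theorem~\ref{th:counter}).
\item Under the hypotheses of Theorem~\ref{th:main}, with $S$ bounded, every stable response to a sufficiently weak stimulus is a single bump centered on it (Corollary~\ref{cor:input}).
\end{itemize}

\section*{Materials and Methods}

\subsection*{Expressing stability by a quadratic form}

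A continuous stationary state $V$ is of class $C^1$. We write $A=S(V)$ and $\sigma=S'(V)$. The linearization $v\mapsto-v+J*(\sigma v)$ is conjugate to the self-adjoint operator $-1+\sigma^{1/2}J\sigma^{1/2}$. Hence $V$ is stable exactly when
\begin{equation}\label{eq:Q}
Q(\psi)=\int_\T\frac{\psi^2}{\sigma}-\langle\psi,J*\psi\rangle\ge0\qquad\text{for all }\psi\in L^2(\T).
\end{equation}
This form is the second variation of the energy
\begin{equation}\label{eq:energy}
\int_\T\Phi(A)-\tfrac12\langle A,J*A\rangle+\int_\T(\theta-\varepsilon I)A,\qquad\Phi'=S^{-1}.
\end{equation}
Differentiating the stationary equation gives
\begin{equation}\label{eq:der}
V'=A'/\sigma=J*A'-\varepsilon\beta\sin x.
\end{equation}
In particular $A'$ is in the null space of $Q$ when $\varepsilon=0$.

\subsection*{Comparing a state with its mirror images}

In this subsection $J$ is monotone, so that $K(r,s)=J(r-s)-J(r+s)$ is positive on $(0,\pi)^2$. For any integrable $f$,
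\begin{equation}\label{eq:odd}
(J*f)(a+r)-(J*f)(a-r)=\int_0^\pi K(r,s)\,[f(a+s)-f(a-s)]\,ds.
\end{equation}
For a stationary state, set
\[
w_a(r)=V(a+r)-V(a-r),\qquad\sigma_a(r)=\int_0^1S'\big(V(a-r)+tw_a(r)\big)\,dt>0.
\]
If $\varepsilon=0$ or $a=0$, then \eqref{eq:odd} gives
\begin{equation}\label{eq:w}
w_a(r)=\int_0^\pi K(r,s)\,\sigma_a(s)\,w_a(s)\,ds.
\end{equation}
The operator $T_a=\sigma_a^{1/2}K\sigma_a^{1/2}$ on $L^2(0,\pi)$ is compact and self-adjoint, with a positive kernel. By the Perron--Jentzsch theorem, its norm $\mu_1(T_a)$ is a simple eigenvalue with a positive eigenfunction. Its second min-max value $\mu_2(T_a)$ is strictly smaller, and depends continuously on $\sigma_a$ in the uniform norm. Therefore
\begin{equation}\label{eq:alt}
\mu_2(T_a)<1\quad\Longrightarrow\quad w_a\equiv0\ \text{ or }\ w_a\text{ has no zero in }(0,\pi).
\end{equation}

Call a function \emph{unimodal} if it is monotone on each of two complementary arcs. The next lemma is a version of the rotating plane method; see \cite{pw} and the reflection criterion of \cite{bp}.

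\begin{lemma}\label{lem:mirror}
Let $J$ be monotone and let $V$ be a tuning curve at $\varepsilon=0$. If $w_a\ge0$ on $[0,\pi]$ and $w_a\not\equiv0$ for some $a$, then $V$ is a single bump. In particular, a unimodal tuning curve is a single bump.
\end{lemma}

\begin{proof}
Let $\mathcal P\subset\R$ be the set of such $a$. For $a\in\mathcal P$, \eqref{eq:w} gives $w_a>0$ on $(0,\pi)$, so $\mu_2(T_a)<\mu_1(T_a)=1$. By \eqref{eq:alt} and continuity, $\mathcal P$ is open. Since $w_{a+\pi}(r)=-w_a(\pi-r)$, a component $(a_-,a_+)$ of $\mathcal P$ has length $\ell\le\pi$.

At its ends, $w_{a_\pm}\ge0$ and $a_\pm\notin\mathcal P$, so $w_{a_\pm}\equiv0$. Thus $V$ is symmetric about both ends and has period $2\ell$. Then $w_a(\ell)=0$ for all $a$, which forces $\ell=\pi$. For $a_-\le x<y\le a_+$ we have $V(y)-V(x)=w_{(x+y)/2}((y-x)/2)>0$. So $V$ is a single bump.

Now let $V$ be unimodal. After a rotation and possibly a reflection, it is nondecreasing on $[0,\xi]$ and nonincreasing on $[\xi,2\pi]$, with $\xi\le\pi$. Some $a\in[0,\xi]$ satisfies $V(a)=V(a+\pi)$. Then $V\ge V(a)$ on $[a,a+\pi]$ and $V\le V(a)$ on the other half circle, so $a\in\mathcal P$.
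\end{proof}

\subsection*{Connectivities that do not split a peak}

Our main hypothesis is
\begin{itemize}
\item[(L)] $J$ is real analytic on $\T$, $J'<0$ on $(0,\pi)$, and $\log|J'|$ is concave on $(0,\pi)$.
\end{itemize}
The concavity condition goes back to Loewner. Ruscheweyh and Salinas \cite{rs} showed that it essentially characterizes the kernels that map unimodal functions to unimodal functions. We prove the strict form of this fact that we need. Let $\mathcal U$ be the set of nonzero bounded functions of zero mean that are nonnegative on an arc and nonpositive on its complement.

\begin{lemma}\label{lem:zeros}
Assume \textup{(L)} and let $\psi\in\mathcal U$. Then $h=J*\psi$ has exactly two zeros, both simple. Consequently there are no points $y_1<y_2<y_3<y_4<y_1+2\pi$ with $(-1)^kh(y_k)\ge0$ for all $k$.
\end{lemma}

\begin{proof}
On $(0,\pi)$ the function $J''/J'$ is analytic and nonincreasing. It is not constant, since $J'(0)=0$, so it is strictly decreasing. As $d|J'|/dJ=-J''/J'$ and $J$ decreases, $|J'|$ is a strictly concave function of $J$. Hence $\Gamma=(J,J')$ runs once around the boundary of a strictly convex plane region.

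Fix $y$. The curve $z\mapsto\Gamma(y-z)$ maps the two open arcs associated with $\psi$ to opposite sides of a line. So there is an affine function $f$ with $\int f(\Gamma(y-z))\psi(z)\,dz>0$. Since $\int\psi=0$, this integral is a linear combination of $h(y)$ and $h'(y)$. All zeros of $h$ are therefore simple, and their number is locally constant on $\mathcal U$ for the $L^1$ topology.

The set $\mathcal U$ is connected: interpolate linearly from $\psi$ to an element that is constant on each of its two arcs, and then move the arcs. It contains $\cos x$, for which $h$ has two zeros.

Finally, if $h(y_2),h(y_4)\ge0$, then $h>0$ on one of the two open arcs between $y_2$ and $y_4$. That arc contains $y_1$ or $y_3$.
\end{proof}

\subsection*{Simplifying a profile while keeping it stable}

Lemma~\ref{lem:zeros} says that the connectivity cannot create a second peak. It does not say that an existing second peak is unstable. The following finite dimensional lemma links the two statements.

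Let $G$ be a real symmetric $n\times n$ matrix with
\begin{equation}\label{eq:G}
G_{ii}+G_{jj}>2G_{ij}\qquad(i\ne j),
\end{equation}
and let $H=\{v\in\R^n:\sum v_i=0\}$. For $m\ne0$ in $H$, put $d_i(m)=(Gm)_i/m_i$ on the support of $m$. We call $m$ \emph{admissible} if these numbers are nonnegative and
\[
\sum_id_i(m)v_i^2\ge v^TGv\quad\text{for all $v\in H$ supported in the support of $m$}.
\]

\begin{lemma}\label{lem:slide}
Let $m$ be admissible, with at least four nonzero entries. Then there is a sequence of admissible vectors, with the same support and the same signs as $m$, that converges to an admissible vector of strictly smaller support.
\end{lemma}

\begin{proof}
We may assume that $m$ has full support, so $n\ge4$. Let $O$ be the open orthant containing $m$, and $\mC$ the set of admissible unit vectors in $O$. Any limit of vectors in $\mC$ is admissible, since the $d_i$ converge on its support. It is therefore enough to show that $\mC$ is not compact. Suppose that it is.

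For $u\in O$ put $M_u=\operatorname{diag}d(u)-G$, so that $M_uu=0$. For $u\in\mC$, the form $M_u$ is nonnegative on $H$, with null space
\[
E_u=\{v\in H:M_uv\in\R\mathbf 1\},\qquad\mathbf 1=(1,\dots,1).
\]
We have
\begin{equation}\label{eq:ker}
H\cap\ker M_u=\R u,\qquad\text{and hence}\qquad\dim E_u\le2.
\end{equation}
Otherwise a great circle through $u$ in this kernel would stay in $\mC$ until it reached $\partial O$, contrary to compactness.

Testing with $e_i-e_j$ and using \eqref{eq:G}, we see that at most one $d_i(u)$ vanishes. Choose $\bar u\in\mC$, with a vanishing $d_i$ if there is such a point, and in that case relabel so that $i=n$. Let
\[
\mC'=\{u\in\mC:d_i(u)=d_i(\bar u)\text{ for all }i\ge4\}.
\]
This set is compact, and $d_1,d_2,d_3>0$ on it. Moreover $\mC'=\mC\cap L$, where
\[
L=\{v\in H:(M_{\bar u}v)_i=0\text{ for all }i\ge4\},\qquad\dim L\ge2.
\]

\emph{Step 1. If $u\in\mC'$, no nonzero $\chi\in E_u$ has two zeros among its first three coordinates.}
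Suppose that $\chi_1=\chi_2=0$. For $s\in\R$, let $t(s)$ be the least $t$ for which
\[
M_u+(t+s)e_1e_1^T+(t-s)e_2e_2^T
\]
is nonnegative on $H$, and call the resulting matrix $M(s)$. The value $t=|s|$ is allowed, and testing on $u$ excludes $t<-|s|$. Thus $t(s)$ is finite and $t(0)=0$. It is also convex, hence continuous.

The vector $\chi$ is null for all these forms. By minimality of $t(s)$, the form $M(s)$ is not positive definite on a complement of $\chi$ in $H$. Its null space in $H$ therefore has dimension at least two. Since $M(s)$ maps that space into $\R\mathbf 1$, there is a unit vector $v(s)\in H$ with $M(s)v(s)=0$.

Consider the set of $s$ for which $M(s)=M_{u'}$ for some $u'\in\mC'$. It contains $0$ and is compact. It is also open. Indeed, if $s'\to s$, then \eqref{eq:ker} gives $v(s')\to u'$ after a choice of signs. For $s'$ near $s$ we then have $v(s')\in O$, with $d_1,d_2$ still positive, so $v(s')\in\mC'$. No nonempty subset of $\R$ is both open and compact.

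\emph{Step 2. At most one $u\in\mC'$ has $\dim E_u=2$.}
Let $u,u'$ be two such points. The matrix $\Delta=M_{u'}-M_u$ is diagonal and supported on the first three indices, and
\[
v^T\Delta v'=0\qquad(v\in E_u,\ v'\in E_{u'}).
\]
By Step 1, $E_{u'}$ projects onto a plane in $\R^3$, so $\dim\Delta E_u\le1$. Hence $\Delta v=0$ for some nonzero $v\in E_u$. By Step 1 again, two of the three entries of $\Delta$ vanish. The relation $u^T\Delta u'=0$ makes the third vanish as well, and \eqref{eq:ker} gives $u=u'$.

\emph{Step 3. At least two $u\in\mC'$ have $\dim E_u=2$.}
Choose a plane in $L$ containing $\bar u$. Its unit vectors in $O$ form an open arc $u(t)$, parametrized by length. The set $Z=\{t:u(t)\in\mC'\}$ is nonempty and compact. Take $t_0\in Z$, and write $u=u(t_0)$ and $Y=H\cap u^\perp$. Since $M_{u(t)}u(t)=0$, a nearby $t$ belongs to $Z$ exactly when $M_{u(t)}$ is nonnegative on $Y$. If $\dim E_u=1$, then $M_u$ is positive definite on $Y$, and $t_0$ is interior to $Z$.

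Suppose that $\dim E_u=2$, and let $\chi$ span $E_u\cap Y$. Differentiating at $t_0$ gives $\dot Mu=-M_u\dot u$. This vector is orthogonal to $E_u$ because $\dot u\in H$, and it is nonzero by \eqref{eq:ker}. For $i\le3$ put $c_i=\dot d_iu_i^2$ and $\tau_i=\chi_i/u_i$. Then
\[
c\ne0,\qquad\sum c_i=\sum c_i\tau_i=0.
\]
The three $\tau_i$ are distinct, by Step 1 applied to $\chi-\tau_iu$. The Vandermonde determinant now gives
\[
\chi^T\dot M\chi=\sum c_i\tau_i^2\ne0.
\]
So the simple eigenvalue $0$ of the form on $Y$ becomes positive on one side of $t_0$, and $Z$ contains a one-sided neighborhood of $t_0$.

It follows that $\min Z<\max Z$, and that $\dim E_u=2$ at both of these points. This contradicts Step 2.
\end{proof}

\section*{Results}

We first treat arbitrary rate functions, then the logistic sigmoid. We next show that monotonicity alone is insufficient. The contrast is zero until the last subsection.

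\subsection*{Finding the stable tuning curves, arbitrary rate function}

Besides (L), we consider connectivities with a cusp at the origin:
\begin{itemize}
\item[(C)] $J$ is strictly convex on $[0,2\pi]$.
\end{itemize}
Both hypotheses imply that $J$ is monotone, and both are unchanged when a constant is added to $J$.

\begin{theorem}\label{th:main}
Assume \textup{(L)} or \textup{(C)}, and let $\varepsilon=0$. For every rate function and every threshold, every stable tuning curve is a single bump. The same conclusion holds if \eqref{eq:Q} is assumed only for $\psi$ of zero mean.
\end{theorem}

By Lemma~\ref{lem:mirror}, it suffices to prove that $A$ is unimodal.

\begin{proof}[Proof under \textup{(L)}]
The function $V$ is analytic and nonconstant, so $A'=\sigma V'$ has finitely many zeros. By analyticity, there is $\eta\in(0,\pi)$ with $J''<0$ on $(0,\eta]$. Cut the circle into consecutive arcs $P_1,\dots,P_n$ of length at most $\eta/4$, with all the zeros of $A'$ among their endpoints. Define
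\[
m_i=\int_{P_i}A',\qquad f_i=\frac{A'1_{P_i}}{m_i},\qquad G_{ij}=\langle f_i,J*f_j\rangle.
\]
Each $f_i$ is a probability density, and $m\in H$.

We check \eqref{eq:G}. If $P_i$ and $P_j$ lie in a common arc of length $\eta$, then $f_i-f_j=\pm\Psi'$ with $\Psi\ge0$ supported in that arc, and
\[
G_{ii}+G_{jj}-2G_{ij}=-\langle\Psi,J''*\Psi\rangle>0.
\]
Otherwise they are at least $\eta/2$ apart, and $G_{ij}\le J(\eta/2)<J(\eta/4)\le\min(G_{ii},G_{jj})$.

By \eqref{eq:der}, $(Gm)_i=d_im_i$ with $d_i=\int f_i^2/\sigma>0$. Also
\[
Q\Big(\sum v_if_i\Big)=\sum d_iv_i^2-v^TGv.
\]
Hence $m$ is admissible.

Suppose that $A$ is not unimodal. Then $m$ has four entries, taken in order, of strictly alternating signs. Among all admissible vectors with this property, choose one, $\tilde m$, of minimal support. Let $m^*$ be the limit given by Lemma~\ref{lem:slide}. By minimality, $m^*$ has no four alternating entries, so $\psi=\sum m_i^*f_i$ belongs to $\mathcal U$.

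Every admissible $u$ with the signs of $\tilde m$ satisfies $\tilde m_i(Gu)_i\ge0$. In the limit,
\[
\tilde m_i\int f_i\,(J*\psi)\ge0\qquad\text{for all }i.
\]
So $J*\psi$ takes weakly alternating signs at interior points of four distinct arcs. This contradicts Lemma~\ref{lem:zeros}.
\end{proof}

The argument under (C) was suggested by Sallee's method of stretching the chords of a closed curve \cite{sallee}.

\begin{proof}[Proof under \textup{(C)}]
Suppose that $A$ is not unimodal. After a reflection if necessary, there are a global minimum point $x_0$ and a global maximum point $x_3\in(x_0,x_0+2\pi)$ such that $A$ is not nondecreasing on $[x_0,x_3]$. Choose $x_1<x_2$ in this interval to maximize $A(x_1)-A(x_2)$. With $a_i=A(x_i)$ and $x_4=x_0+2\pi$, we have
\[
x_0<x_1<x_2<x_3<x_4,\qquad a_0\le a_2<a_1\le a_3.
\]
By these choices, $A$ stays between its endpoint values on each $[x_i,x_{i+1}]$.

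Define four functions $\chi_i$, indexed modulo $4$, as follows. On $[x_i,x_{i+1}]$ set
\[
\chi_{i+1}=\frac{A-a_i}{a_{i+1}-a_i},\qquad\chi_i=1-\chi_{i+1},
\]
and let the other two vanish. They are Lipschitz and nonnegative, with $\sum\chi_i=1$ and $\sum a_i\chi_i=A$. By stability, $Q(\chi_i',\chi_j')$ is the Gram matrix of four Euclidean vectors $z_i$. Since $Q(A')=0$,
\begin{equation}\label{eq:z}
\sum z_i=0,\qquad\sum a_iz_i=0.
\end{equation}

The function $\chi_2$ is supported in $[x_1,x_3]$, so $U=J*\chi_2$ is strictly convex on $[x_3,x_1+2\pi]$, which carries $\chi_0$. Thus
\[
z_0\cdot z_2=-\int\chi_0'U'=\int\chi_0\,dU'>0,
\]
and likewise $z_1\cdot z_3>0$. From \eqref{eq:z},
\begin{align*}
-(a_3-a_0)z_0&=(a_3-a_1)z_1+(a_3-a_2)z_2,\\
-(a_3-a_0)z_3&=(a_1-a_0)z_1+(a_2-a_0)z_2.
\end{align*}
The scalar product of the first line with $z_2$ gives $(a_3-a_2)|z_2|^2<(a_3-a_1)|z_1||z_2|$, so $|z_2|<|z_1|$. The scalar product of the second line with $z_1$ gives $|z_1|<|z_2|$ in the same way. This is a contradiction.
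\end{proof}

\begin{remark}
Hypothesis (L) holds for $\cos x$, for $(1+\cos x)^N$ with $N\ge1$ an integer, and for $e^{\kappa\cos x}$ with $0<\kappa\le3\sqrt3/2$. It also holds for periodized Gaussians of every width. For these, $K(r,s)$ is a multiple of the Dirichlet heat kernel of $(0,\pi)$, which is log-concave \cite{bl}, and $|J'(r)|=\lim_{s\downarrow0}K(r,s)/2s$. Hypothesis (C) holds for $e^{-\kappa|x|}$ with $\kappa>0$ and for $-|x|^\alpha$ with $0<\alpha<1$, where $|x|\le\pi$.
\end{remark}

\subsection*{Finding the stable tuning curves, high gain}

Let $\bar A$ denote the mean of $A$. For the logistic sigmoid we call $\lambda\bar A(1-\bar A)$ the \emph{effective gain} of a state. It is large when $\lambda$ is large, unless the network is almost silent or almost saturated.

\begin{theorem}\label{th:gain}
Let $J$ be real analytic, with a positive Fourier coefficient of some order $k\ge1$, and let $\varepsilon=0$. The following are equivalent.
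\begin{enumerate}
\item[(i)] $J$ is monotone.
\item[(ii)] There is a constant $\Lambda$ such that, for all $c,\theta\in\R$ and $\lambda>0$, every stable state of the model with connectivity $J+c$ and rate function $S_\lambda$ whose effective gain is at least $\Lambda$ is a single bump.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof that \textup{(i)} implies \textup{(ii)}]
Take stable states $V_n$, with arbitrary parameters, whose effective gains tend to infinity. We show that a subsequence consists of single bumps. The change $V\mapsto-V$, $A\mapsto1-A$ only alters the threshold, so we may assume $\bar A_n\to\alpha\le1/2$.

For an arc $P$ let $\nu_n(P)=\int_P\lambda_nA_n(1-A_n)=\int_P\sigma_n$. Then
\begin{equation}\label{eq:tv}
\int_P|A_n'|\le\nu_n(P)\sup_P|V_n'|,\qquad V_n'=J'*A_n.
\end{equation}
Define
\[
\rho(p)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1{\nu_n([p-\delta,p+\delta])}\in[0,\infty].
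\]
Take small arcs $P,P'$ around distinct points $p,q$, and test \eqref{eq:Q} with $\sigma_n\big(1_P/\nu_n(P)-1_{P'}/\nu_n(P')\big)$. This function has zero mean, so the constant $c$ drops out. Shrinking the arcs gives
\begin{equation}\label{eq:pair}
\rho(p)+\rho(q)\ge2\,[J(0)-J(p-q)]>0.
\end{equation}
In particular $\rho$ vanishes at one point at most.

\emph{Case $\alpha>0$.} Along a subsequence, $A_n\rightharpoonup A$ weakly, and $V_n'\to U'$ uniformly, where $U=J*A$. If $\rho(p)>0$, then $\nu_n(P)$ is bounded along a further subsequence, for some arc $P$ around $p$. On $P$ the $A_n$ then have bounded variation by \eqref{eq:tv}, so they converge in $L^1$. Also $\int_PA_n(1-A_n)\to0$. Hence $A\in\{0,1\}$ almost everywhere on $\T$.

Let $B$ be the set of points near which $A$ is not almost everywhere constant. It is compact and has at least two points. On any arc around $p\in B$, the oscillation of $A_n$ tends to $1$. So \eqref{eq:tv} gives $\rho(p)\le|U'(p)|$.

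Choose $p,q\in B$ at the greatest possible distance $\ell\le\pi$. The function $A$ is constant on the arc of points farther than $\ell$ from $p$. Therefore
\[
|U'(p)|=\Big|\int_0^\ell|J'(r)|\,[A(p+r)-A(p-r)]\,dr\Big|\le J(0)-J(\ell),
\]
and the same bound holds at $q$. By \eqref{eq:pair} both bounds are equalities. Since $J'\ne0$ almost everywhere, $A$ equals $1$ on one of the arcs $(p-\ell,p)$, $(p,p+\ell)$ and $0$ on the other. It is constant on the rest of the circle, so it is the indicator of an arc. Rotate so that this arc is centered at $\pi/2$. Then \eqref{eq:odd} and the monotonicity of $J$ give
\begin{equation}\label{eq:strict}
U(r)>U(-r)\quad(0<r<\pi),\qquad U'(0)>0>U'(\pi).
\end{equation}

\emph{Case $\alpha=0$.} Along a subsequence, $A_n/\!\int A_n$ converges weakly to a probability measure $\mu$, and $V_n'/\!\int A_n\to U'$ uniformly, where $U=J*\mu$. Let $P$ be an arc around a point of the support of $\mu$. For each large $n$, one of two things happens. If $A_n\le1/2$ on $P$, then $\nu_n(P)\ge\frac12\lambda_n\int_PA_n$. Otherwise $A_n$ oscillates by at least $1/4$ on $P$, and $\nu_n(P)\ge1/(4\|V_n'\|_\infty)$. Both lower bounds tend to infinity.

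Thus $\rho$ vanishes on the support of $\mu$, and $\mu$ is a point mass at some $p$. Rotate so that $0<p<\pi$ and $J'(p)J'(\pi-p)\ne0$. Then $U=J(\cdot-p)$ satisfies \eqref{eq:strict}.

In both cases, positive multiples of $V_n(r)-V_n(-r)$ converge in $C^1$ to $U(r)-U(-r)$, and all these functions vanish at $0$ and $\pi$. By \eqref{eq:strict}, they are positive on $(0,\pi)$ for large $n$. Lemma~\ref{lem:mirror} applies.
\end{proof}

\begin{proof}[Proof that \textup{(ii)} implies \textup{(i)}]
Fix $\alpha\in(0,1)$, and let $A_n$ minimize
\[
\frac1n\int\big[A\log A+(1-A)\log(1-A)\big]-\frac12\langle A,J*A\rangle+\frac n2\Big(\int A-2\pi\alpha\Big)^2
\]
over $0\le A\le1$. Up to a constant, this is the energy \eqref{eq:energy} for $\lambda=n$, $c=-n$ and $\theta=-2\pi\alpha n$. So $A_n$ is the activity of a stable state $V_n$. Comparison with functions of mean $\alpha$ shows that $\bar A_n\to\alpha$. By (ii), for large $n$ the state $V_n$ is a single bump, which we center at $0$.

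The same comparison shows that a weak limit $A$ of the $A_n$ maximizes $\langle A,J*A\rangle$ on the convex set $\{0\le A\le1,\ \bar A=\alpha\}$. The function $U=J*A$ is even, and nonincreasing on $[0,\pi]$. It is not constant. If it were, $A$ would do no better than the constant $\alpha$, which is beaten by $\alpha+\eta\cos kx$ for small $\eta$. Being analytic, $U$ is strictly decreasing on $[0,\pi]$.

By first order optimality, $A$ maximizes $f\mapsto\int Uf$ on the same convex set. Hence $A=1_{[-\pi\alpha,\pi\alpha]}$, and
\[
J(x+\pi\alpha)-J(x-\pi\alpha)=U'(x)\le0\qquad(0\le x\le\pi).
\]
Dividing by $\alpha$ and letting $\alpha\to0$ gives $J'\le0$ on $[0,\pi]$. Since $J$ is analytic and nonconstant, it is monotone.
\end{proof}

\subsection*{The case of two modes}

\begin{corollary}\label{cor:two}
Let $J=J_0+J_1\cos x+J_2\cos2x$ with $J_1>0$, and let $\varepsilon=0$. If $|J_2|\le J_1/4$, every stable tuning curve is a single bump, for all $J_0$, $\theta$ and all rate functions. If $|J_2|>J_1/4$, there are $J_0,\theta,\lambda$ for which the logistic model has a stable tuning curve that is not unimodal.
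\end{corollary}

\begin{proof}
We have $-J'=J_1\sin x\,(1+b\cos x)$ with $b=4J_2/J_1$. Let $|b|\le1$. Hypothesis (L) amounts to
\[
(1+b\cos x)^2\ge-b(b+\cos x)\sin^2x.
\]
The right side is positive only when $|\cos x|>|b|$, and then $\sin^2x\le1+b\cos x$. We always have $|b+\cos x|\le1+b\cos x$. So (L) holds and Theorem~\ref{th:main} applies.

Let $|b|>1$, and suppose that the minimizers $A_n$ of the preceding proof are unimodal for all $\alpha$ and $n$. Then $U$ is unimodal, analytic and nonconstant. So $A$ is the indicator of an arc of length $2\pi\alpha$ on which $U$ takes its largest values. Centering this arc at $0$ makes $U$ even and decreasing on $[0,\pi]$. As before, $J$ is then monotone, which is false for $|b|>1$.
\end{proof}

\subsection*{A monotone connectivity with a stable multimodal curve}

\begin{theorem}\label{th:counter}
There are a monotone connectivity $J=\sum_{k=0}^NJ_k\cos kx$ with $J_1>J_k>0$ for $2\le k\le N$, a real analytic rate function $S:\R\to(0,1)$ and a threshold, for which the model at $\varepsilon=0$ has a stable tuning curve with at least two peaks. This curve is a local minimizer of the energy \eqref{eq:energy}.
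\end{theorem}

We first find a step function with two peaks that locally minimizes a limiting energy. The passage to a smooth model, which completes the proof, is in \textit{Supporting information}. Let
\[
A_*=1\text{ on }(-\pi,0),\quad3\text{ on }(0,\tfrac12),\quad0\text{ on }(\tfrac12,1),\quad2\text{ on }(1,\pi).
\]
Let $R$ be the indicator of $(-\pi/2,\pi/2)$, and let $\Theta$ be a polynomial with values $0,2,2,\frac32$ at $0,1,2,3$. Put
\begin{equation}\label{eq:GG}
\mG(A)=-\frac12\langle A,R*A\rangle+\frac12\int A(x)A(x+\pi)\,dx+\int\Theta(A)+q\Big(\int A\Big).
\end{equation}
We regard $A_*$ as having eight unit jumps, some of which coincide.

\begin{lemma}\label{lem:step}
There is a quadratic polynomial $q$, with leading coefficient $3/2$, such that every sufficiently small displacement of the eight jumps that keeps their order and is not a rotation strictly increases $\mG$.
\end{lemma}

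\begin{proof}
Rotate so that the jump at $\pi$ does not move. Index the others by the level $t$ for which they bound $\{A\ge t\}$. Their positions are
\[
a_2\le a_3,\qquad\tfrac12+b_3\le\tfrac12+b_2\le\tfrac12+b_1,\qquad1+c_1\le1+c_2.
\]
Write $A=A_0+u$ with $A_0=1+1_{(0,\pi)}$. The support of $u$ is close to $[0,1]$ and has diameter less than $\pi/2$. There we have $R*A_0=\frac{3\pi}2+x$ and $A_0(x+\pi)=1+1_{x<0}$. Also $\langle u,R*u\rangle=(\int u)^2$. We can thus choose $q$, with leading coefficient $3/2$, so that
\[
\mG(A)=\text{const}-\int xu\,dx+\int_{x<0}u+\int\Theta(A)+\Big(\int A-\int A_*\Big)^2.
\]
Expanding gives $\mG(A)-\mG(A_*)=\mathcal L+\mathcal Q$, where, with $a^-=\max(-a,0)$,
\begin{align*}
\mathcal L&=\tfrac12|a_3|+a_2^-+\tfrac32(b_1-b_2)+(b_2-b_3)+(c_2-c_1),\\
\mathcal Q&=\tfrac12\Big(\sum a_t^2-\sum b_t^2+\sum c_t^2\Big)+\Big(\sum b_t-\sum a_t-\sum c_t\Big)^2.
\end{align*}
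On the closed cone of allowed displacements, $\mathcal L\ge0$. Equality holds only if $a_2=a_3=0$, all $b_t$ equal some $b$, and both $c_t$ equal some $c$. In that case
\[
\mathcal Q=\tfrac{15}2b^2-12bc+5c^2,
\]
which is positive definite because $144<150$. Since $\mathcal L$ and $\mathcal Q$ are continuous and homogeneous of degrees one and two, their sum is positive for all small nonzero displacements in the cone.
\end{proof}

\subsection*{Switching on the stimulus}

Let $\varepsilon>0$. Multiply the stationary equation by $A'$ and integrate. Since $\int A'V=\langle A',J*A\rangle=0$, we obtain the first identity below. The second follows from \eqref{eq:der}:
\begin{equation}\label{eq:torque}
\int A\sin x\,dx=0,\qquad Q(A')=\varepsilon\beta\int A\cos x\,dx.
\end{equation}

\begin{corollary}\label{cor:input}
Assume \textup{(L)} or \textup{(C)}, let $S$ be bounded, and fix $\theta$ and $\beta>0$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every stable state is a single bump peaked at the stimulus.
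\end{corollary}

\begin{proof}
Let $V_n$ be stable at contrasts $\varepsilon_n\downarrow0$. It suffices to prove the conclusion along a subsequence. By the Arzel\`a--Ascoli theorem, we may assume that $V_n$ converges uniformly to a stable state $V$ at zero contrast. This state is constant or a single bump, and the first identity in \eqref{eq:torque} shows that it is even.

Applying \eqref{eq:Q} to odd functions gives $\mu_1(T_0)\le1$ for $V$. Hence $\mu_2(T_0)<1$ for $V_n$ when $n$ is large. By \eqref{eq:alt}, $V_n(r)-V_n(-r)$ vanishes identically or has a strict sign on $(0,\pi)$. The latter contradicts \eqref{eq:torque}, so $V_n$ is even.

By \eqref{eq:der}, $f=-\sigma_n^{1/2}V_n'$ now satisfies
\[
(1-T_0)f=\varepsilon_n\beta\,\sigma_n^{1/2}\sin r>0\quad\text{on }(0,\pi),
\]
where $T_0$ is the operator associated with $V_n$. Stability gives $\mu_1(T_0)\le1$, and pairing with the positive eigenfunction excludes equality. The Neumann series then shows that $f>0$.
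\end{proof}

\section*{Discussion}

Asking that the first mode bifurcate first controls the onset of tuning, but not the other attractors. With two modes, unimodality for all values of the remaining parameters requires $|J_2|\le J_1/4$. The example of \cite{vf}, with $J_2/J_1=0.74$, lies outside this range. Our necessity statements count every secondary maximum, including small side lobes. By contrast, both peaks in Theorem~\ref{th:counter} have heights comparable to the full range of the response.

The second identity in \eqref{eq:torque} also bears on the 90 degrees illusion of \cite{vf}. For the input in \eqref{eq:ring} with $\varepsilon>0$, a single bump orthogonal to the stimulus has $Q(A')<0$, whatever the connectivity. It is therefore unstable, contrary to its description in \cite{vf}. For one mode this can already be read from the phase equation of that paper; see also the analysis of pinned bumps in \cite{ke}. Corollary~\ref{cor:input} excludes every other stable illusion at weak contrast, for the connectivities that it covers.

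Theorem~\ref{th:main} uses only perturbations of zero mean. It thus applies to local minimizers of \eqref{eq:energy} at fixed mass, such as those of the McKean--Vlasov free energy, where $S=\exp$. Under (L) or (C), it extends to local minimizers the single cluster property proved for global ones in \cite{haskovec}. Theorem~\ref{th:counter} shows that, for general convex $\Phi$, the monotonicity that suffices for global minimizers does not suffice for local ones.

Two questions remain open here. We determine the shape of the stable tuning curves but not their number, so bumps of different widths are not excluded. We also do not know whether monotonicity suffices for the logistic sigmoid at every gain. The rate function of Theorem~\ref{th:counter} is built from four wells and is not logistic.

\section*{Conclusion}

The shape of the connectivity matters for the attractors of the Ring Model. At zero contrast, (L) or (C) guarantees that stable tuning curves are single bumps for every rate function. For the logistic sigmoid at high effective gain, and analytic connectivities with an excitatory mode, monotonicity is the exact condition. The continuation argument of Lemma~\ref{lem:slide} assumes only symmetry and \eqref{eq:G}, and may be useful for other nonlocal equations that lack an oscillation theory.

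\section*{Supporting information}

\subsection*{End of the proof of Theorem~\ref{th:counter}}

We apply twice the method of Kohn and Sternberg \cite{ks} for obtaining local minimizers from a limiting energy. All functions take values in $[-1,4]$, and distances are measured in $L^2(\T)$. Let
\[
W(a)=\frac{a^2(a-1)^2(a-2)^2(a-3)^2}{(a+1)(4-a)},\qquad\kappa_t=\int_{t-1}^t\sqrt{2W},
\]
with $W=+\infty$ at $-1$ and $4$. Note that $W''$ is bounded below.

\emph{The limiting energy.} For a step function with values in $\{0,1,2,3\}$, set
\[
\mF_0(A)=\sum_{t=1}^3\kappa_t\,\#\partial\{A\ge t\}+\mG(A),
\]
and set $\mF_0=+\infty$ otherwise. If $A$ is close to $A_*$, each set $\{A\ge t\}$ has at least as many boundary points as $\{A_*\ge t\}$. An extra boundary point costs a fixed positive amount, while $\mG$ is continuous. If there is no extra point, $A$ is a small displacement of $A_*$, and Lemma~\ref{lem:step} applies.

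Let $\mN$ be the set of functions at distance at most $r$ from the rotations of $A_*$, and $\partial\mN$ the set of those at distance exactly $r$. For small $r$, the rotations of $A_*$ are the only minimizers of $\mF_0$ on $\mN$. We also take $r$ so small that every function in $\mN$ takes a value within $1/4$ of $A_*$ on each of the four arcs that define $A_*$. Every continuous function in $\mN$ then has at least two peaks.

\emph{Smoothing the jumps.} Put
\[
\mF_\eta(A)=\int\Big(\frac\eta2A'^2+\frac{W(A)}\eta\Big)+\mG(A).
\]
We use the Modica--Mortola theorem for several wells \cite{modica,baldo}, with the continuous perturbation $\mG$. It states that, as $\eta\to0$, sequences of bounded energy are precompact, that $\liminf\mF_\eta(A_\eta)\ge\mF_0(A)$ whenever $A_\eta\to A$, and that some $A_\eta\to A_*$ satisfy $\mF_\eta(A_\eta)\to\mF_0(A_*)$. It follows that, for small $\eta$,
\begin{equation}\label{eq:barrier}
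\inf_{\partial\mN}\mF_\eta>\inf_{\mN}\mF_\eta.
\end{equation}
Otherwise a limit of points of $\partial\mN$ would minimize $\mF_0$ on $\mN$. Fix such an $\eta$.

\emph{Returning to finitely many modes.} Let $p_N$ be the multiple of $(1+\cos x)^N$ with integral $1$. Convolution with $p_N$ multiplies the Fourier mode $k$ by
\[
\hat p_N(k)=\prod_{j=1}^{|k|}\frac{N-j+1}{N+j}\quad(|k|\le N),\qquad\hat p_N(k)=0\quad(|k|>N).
\]
The numbers $N(1-\hat p_N(k))$ are nondecreasing in $|k|$, lie in $[0,k^2]$, and tend to $k^2$ as $N\to\infty$. Define $\mF_{\eta,N}$ by making three replacements in $\mF_\eta$:
\[
\int A'^2\to N\langle A,A-p_N*A\rangle,\qquad R\to p_N*R,\qquad A(x+\pi)\to(p_N*A)(x+\pi).
\]
As $N\to\infty$, sequences of bounded energy have uniformly small Fourier tails, so they are precompact. Fatou's lemma gives $\liminf\mF_{\eta,N}(A_N)\ge\mF_\eta(A)$ when $A_N\to A$. Dominated convergence gives $\mF_{\eta,N}(A)\to\mF_\eta(A)$ when the latter is finite. Hence \eqref{eq:barrier} holds for $\mF_{\eta,N}$ when $N$ is large.

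Up to a constant, $\mF_{\eta,N}$ is the energy \eqref{eq:energy} with $\varepsilon=0$, a threshold given by the linear term of $q$, and
\[
\Phi(a)=\frac{W(a)}\eta+\Theta(a)+\frac{\eta N}2a^2,\qquad J=\eta Np_N+p_N*R-p_N(\cdot-\pi)-3.
\]
For large $N$ we have $\Phi''>0$, and $\Phi'$ maps $(-1,4)$ onto $\R$. So $S=(\Phi')^{-1}$ is an analytic rate function.

Each nonconstant term of $J$ decreases on $[0,\pi]$, so $J$ is monotone. For $1\le k\le N$, the coefficient $J_k$ has the sign of $\eta N+\frac2k\sin\frac{k\pi}2-(-1)^k$, which is positive for large $N$. Moreover
\[
J_k=\frac2\pi\int_0^\pi|J'(x)|\,\frac{\sin kx}k\,dx<J_1\qquad(k\ge2).
\]

Finally, $\mN$ is weakly compact and $\mF_{\eta,N}$ is weakly lower semicontinuous. It therefore has a minimizer $A$ on $\mN$, and $A\notin\partial\mN$ by \eqref{eq:barrier}. Put $V=J*A-\theta$. If $A\ne S(V)$, strict convexity of $\Phi$ shows that a small step from $A$ toward $S(V)$ lowers the energy. Thus $A=S(V)$, so $V$ is stationary. It is stable because the second variation is nonnegative, and it has at least two peaks because $A\in\mN$. Replacing $S$ by $(S+1)/5$ and $J$ by $5J$, and adjusting the threshold, brings the rates into $(0,1)$. \qed

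\end{document}
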